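# When does learning a representation speed up anytime-valid testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep sequential tests compare two distributions by betting on a learned representation of the data. We determine when this learning reduces the number of observations needed. Consider two densities on $[0,1]^d$ whose average is bounded above and below. Suppose they differ through an unknown $a$-smooth encoder into $k<d$ dimensions, followed by an unknown $b$-smooth head. For all $a,b>0$, we find the minimax expected stopping time at a fixed level, up to logarithmic factors, and attain it by betting. Its exponent improves on that of unstructured smooth alternatives exactly when $a>\max\{2,b,d/(d-k)\}$. Otherwise fixed features are optimal up to logarithms, although estimation gains from the structure as soon as $a>\max\{1,b\}$. For $b\le1$ we prove two extensions. The first covers encoders of any depth, with Lipschitz or smoother layers of width at least $d+k$. The second gives the dependence on the significance level when $a\ge\min\{2,d/k\}$, and shows that learning the encoder only in part can be optimal. The results concern sample size, and our bettor is not computationally efficient.

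## 1 Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. observations, and let $\mathcal T_1,\mathcal T_2$ be known operators with values in $[0,1]^d$. Write $X_t=\mathcal T_1(Z_t)$ and $Y_t=\mathcal T_2(Z_t)$. Pandeva, Forré, Ramdas and Shekhar (2024) showed that many nonparametric problems take the form

$$H_0: X\overset{d}{=}Y\qquad\text{vs.}\qquad H_1: X\overset{d}{\ne}Y. \tag{1}$$

They test (1) with the wealth process

$$W_t=W_{t-1}\big(1+g_t(X_t)-g_t(Y_t)\big),\qquad W_0=1, \tag{2}$$

where the bounded payoff $g_t$ is a neural network trained on past data. The test rejects at $\gamma=\inf\{t:W_t\ge1/\alpha\}$. They prove validity and give a condition for consistency, and they leave bounds on $\mathbb E[\gamma]$ open.

The case for using a network is that two distributions may differ through a few nonlinear features, which the network can discover. Discovery consumes observations, however. A test that searches $D$ fixed directions pays only $\sqrt D$, whereas a test that searches $e^H$ candidate representations pays $H$. A structure that is worth learning for estimation may therefore not be worth learning for testing.

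**Contributions.** We settle this trade-off for alternatives of the form $h\circ u$, with an $a$-Hölder encoder $u:\mathbb R^d\to\mathbb R^k$ and a $b$-Hölder head $h$. The average of the two densities is assumed bounded above and below. All rates hold up to powers of $\log(1/\epsilon)$, where $\epsilon$ is the size of the difference.

Theorem 4.4 gives the minimax expected stopping time at a fixed level, for all $a,b>0$ and $k<d$. The structure improves the exponent if and only if

$$a>\max\Big\{2,\ b,\ \frac d{d-k}\Big\}. \tag{3}$$

In particular, an encoder with at most two derivatives brings no polynomial gain, even if it compresses the data to one number. Theorem 5.1 extends the criterion to deep encoders when $b\le1$. Theorem 5.2 gives the dependence on $\alpha$ when $b\le1$ and $a\ge\min\{2,d/k\}$.

The main work is in the lower bounds. They must rule out tests that learn the encoder coarsely, or only on part of the domain. We use an encoder that is random at every scale, and control all moments of the correlation between two independent alternatives.

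## 2 Motivating Applications

Let $p_1,p_2$ be the densities of $X,Y$. Define their average and their *contrast* by

$$\mu=\frac{p_1+p_2}2,\qquad f=\frac{p_1-p_2}{p_1+p_2}=\tanh\Big(\frac12\log\frac{p_1}{p_2}\Big).$$

The norm $\|f\|_\mu=(\int f^2\mu)^{1/2}$ is equivalent to the Hellinger distance. We impose structure on $f$ and assume no smoothness of $\mu$. If the log density ratio has the form $h\circ u$, then so does $f$.

**Example 2.1 (Two-sample testing).** Let $Z=(X,Y)$ have independent components. Then $f=h\circ u$ says that the $k$ features $u(x)$ are sufficient for telling the two sources apart. This is the premise of tests that apply a kernel to learned features.

**Example 2.2 (Independence testing).** Let $Z$ consist of two copies of a pair of variables. Let $\mathcal T_1$ return the first copy, and let $\mathcal T_2$ return one component from each copy. The model then says that the pointwise mutual information depends on $k$ unknown features.

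**Example 2.3 (Invariance testing).** Let $\mathcal T_2$ be the identity and let $\mathcal T_1$ be a rotation or another transformation. The model says that the failure of invariance is visible through $k$ features.

In the last two examples $X$ and $Y$ are dependent. Our upper bounds allow any dependence, and our lower bounds hold already in Example 2.1.

## 3 Related Work

Testing by betting (Shafer, 2021) was developed for two-sample problems by Shekhar and Ramdas (2023), and for (1) by Pandeva et al. (2024). Ramdas (2026) attains the optimal asymptotic growth rate against every fixed two-sample alternative. That rate does not reflect the initial cost of learning, which governs the stopping time against weak alternatives.

For a $\beta$-Hölder difference without further structure, testing takes $\epsilon^{-2-d/(2\beta)}$ observations (Ingster and Suslina, 2003; Arias-Castro et al., 2018). At small levels this term grows like $\sqrt{\log(1/\alpha)}$ (Gerber et al., 2023).

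Estimation of compositions was studied by Juditsky et al. (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). The closest work on testing is Lepski and Pouet (2008), who separate composite alternatives from the null in the supremum norm. Wealth grows according to an $L_2$ norm, for which we know of no published testing rate in this model.

Tests on learned features were proposed by Liu et al. (2020) and Kirchler et al. (2020). Khurana et al. (2024) and Hu and Lin (2026) analyze the power of particular neural tests, and Domingo-Enrich (2022) separates classes of discriminators. Our lower bounds apply to all tests.

Our upper bounds aggregate projection tests, as in Baraud et al. (2003). Our lower bounds use Ingster's second moment method. The alternatives are multivariate relatives of the chirps in Candès et al. (2008), and Lemma A.3 adapts the idea of local nondeterminism (Berman, 1973; Pitt, 1978).

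## 4 Methodology

Let $C^a(B)$ contain the functions on a Euclidean space whose derivatives up to order $\lceil a\rceil-1$ are bounded by $B$, and whose derivatives of that order are $(a-\lceil a\rceil+1)$-Hölder with constant $B$. For $1\le k<d$, define

$$\mathcal G=\{h\circ u:\ u_1,\ldots,u_k\in C^a(B),\ h\in C^b(B)\}.$$

For a fixed $\kappa\ge1$, the alternatives are

$$\mathcal H_1(\epsilon)=\{P_Z:\ f\in\mathcal G,\ \ \|f\|_\mu\ge\epsilon,\ \ 1/\kappa\le\mu\le\kappa\}.$$

Throughout, $B$ is a sufficiently large constant, $\epsilon$ is sufficiently small, $\alpha\le1/3$, and $\ell=\log(1/\alpha)$. Constants $C$ depend only on $\kappa$ and the parameters of the class. We write $x\lesssim y$ if $x\le C\log^C(1/\epsilon)\,y$, and $x\approx y$ if also $y\lesssim x$. In statements for fixed $\alpha$, the constants may depend on $\alpha$.

**Definition 4.1.** A level-$\alpha$ test is a stopping time $\gamma$ for the pairs $(X_t,Y_t)$ such that $\mathbb P(\gamma<\infty)\le\alpha$ under $H_0$. Allowing all joint laws of $(X,Y)$, set

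$$n^*(\epsilon,\alpha)=\inf_\gamma\ \sup_{\mathcal H_1(\epsilon)}\mathbb E[\gamma].$$

**Oracle sequential test.** A bettor who knows $f$ can play $g=f/8$. The expected log-wealth then grows by at least $3\epsilon^2/16$ per round, and the test stops after $O(\ell/\epsilon^2)$ rounds on average. The ratio of $n^*$ to this time is the price of not knowing $f$.

**Data-driven sequential test.** Our bettor searches over linear spaces of features and runs a linear learner in each.

**Definition 4.2.** A *cover* of accuracy $\eta$ consists of finite families $\mathcal U_1,\ldots,\mathcal U_J$ of linear spaces of bounded functions. Every $f\in\mathcal G$ must be within $\eta$, in supremum norm, of $U_1+\cdots+U_J$ for some choice of $U_j\in\mathcal U_j$. We write $N_j\ge1$ for a bound on the dimensions in $\mathcal U_j$, and $H_j\ge1$ for a bound on $\log|\mathcal U_j|$. The families are ordered so that $H_1\le\cdots\le H_J$.

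**Algorithm 1.** The input is a sequence of covers.

1. For the $i$-th cover, each $j\le J$ and each choice of $U_1,\ldots,U_j$, let $V$ be the orthogonal complement of $U_1+\cdots+U_{j-1}$ in $U_1+\cdots+U_j$, with respect to Lebesgue measure. Give it weight $\pi=(2i^2J|\mathcal U_1|\cdots|\mathcal U_j|)^{-1}$ and fix an orthonormal basis $\phi$.
2. For each such $V$ and each $\nu,\beta\in\{2^{-1},2^{-2},\ldots\}$, give capital $\pi\nu\beta$ to an expert that starts at $\theta_0=0$. Keep the remaining capital as cash.
3. In round $t$, the expert plays the payoff $\theta_{t-1}\cdot\phi$, clipped to $[-1/4,1/4]$. It then updates
$$\theta_t=(1-\nu)\theta_{t-1}+\nu\beta\big(\phi(X_t)-\phi(Y_t)\big).$$
4. Reject when the total capital $W_t$ reaches $1/\alpha$.

The total capital has the form (2), with $g_t$ the capital-weighted average of the experts' payoffs. The bets do not depend on $\epsilon$, $\alpha$ or $\kappa$.

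**Proposition 4.3.** Algorithm 1 has level $\alpha$ under every law in $H_0$. Suppose its $i$-th cover has accuracy $\epsilon/2$, and that $i,J,\log N_j\lesssim1$. Then, uniformly over $\mathcal H_1(\epsilon)$,

$$\mathbb E[\gamma]\lesssim\epsilon^{-2}\max_{j\le J}\Big\{H_j+\ell+\sqrt{N_j(H_j+\ell)}\Big\}.$$

Two covers suggest themselves. The first ignores the encoder and uses only the smoothness $\min\{a,b,ab\}$ of $h\circ u$. The second searches over encoders, whose metric entropy has exponent $E=d/a$. They lead to the exponents

$$T_0=\frac{d}{2\min\{a,b,ab\}},\qquad T_1=\max\Big\{\frac E2,\ \frac{E+\max\{E,k\}}{2b}\Big\}.$$

Our main result is that no test improves on the better of the two.

**Theorem 4.4.** For all $a,b>0$, all $1\le k<d$ and every fixed $\alpha\le1/3$,

$$n^*(\epsilon,\alpha)\approx\epsilon^{-2-\min\{T_0,T_1\}}.$$

Algorithm 1 attains the upper bound for every pair of operators. The lower bound holds for independent $X,Y$ with $\mu\equiv1$, even for tests that have level $\alpha$ only when both are uniform.

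The proofs are in Appendix A. If $a\le1$, the minimum is $T_0$. If $a>1$, then $T_0=\max\{E/2,\,d/(2b)\}$ and

$$\min\{T_0,T_1\}=\max\Big\{\frac E2,\ \frac{\min\{d,\ E+\max\{E,k\}\}}{2b}\Big\}. \tag{4}$$

Comparing these expressions gives criterion (3).

**Remark 4.5 (Testing and estimation).** Estimating $h\circ u$ to accuracy $\epsilon$ in regression takes $\epsilon^{-2-\max\{E/\min\{b,1\},\,k/b\}}$ observations, up to logarithms (Schmidt-Hieber, 2020). This beats the unstructured rate whenever $a>\max\{1,b\}$. For a scalar encoder, a Lipschitz head and $1<a\le d$, estimation takes $\epsilon^{-2-d/a}$ observations, while testing takes $\epsilon^{-2-d/\max\{a,2\}}$. Up to two derivatives the structure does not help the test. From two to $d$ derivatives, testing is as hard as estimation.

**Remark 4.6 (Fixed kernels).** When (3) holds, a fixed kernel does not capture the gain. The class contains of order $\epsilon^{-d/b}$ orthogonal functions $f_m=\sqrt2\,\epsilon\cos(2\pi m\cdot x)$. Any centered kernel operator $\mathcal K$ satisfies $\sum_m\langle f_m,\mathcal Kf_m\rangle^2\le\epsilon^4\|\mathcal K\|_{\rm HS}^2$. So for some $f_m$, the mean of the kernel U-statistic stays below its null standard deviation until the sample size is of order $\epsilon^{-2-d/(2b)}=\epsilon^{-2-T_0}$.

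## 5 Extension to Deep Encoders and Small Levels

**Deep encoders.** Replace the encoder in $\mathcal G$ by $u=A_0\,g_L\circ\cdots\circ g_1$. Each coordinate of the layer $g_j$ has the form $z\mapsto\psi(Az)$, where $\psi\in C^{a_j}(B)$ has $s_j\le d$ arguments. All the functions $\psi$ and all the matrices are unknown, and the matrix entries lie in $[-1,1]$. The entropy exponent is now $E=\max_js_j/a_j$.

**Theorem 5.1.** Suppose $b\le1$, every $a_j\ge1$, and every layer has at least $d+k$ coordinates. For every depth $L$, all $1\le k<d$ and every fixed $\alpha\le1/3$,

$$n^*(\epsilon,\alpha)\approx\epsilon^{-2-T},\qquad T=\frac{\min\{d,\ E+\max\{E,k\}\}}{2b}.$$

A deep representation therefore improves the exponent exactly when $E+\max\{E,k\}<d$.

**Small levels.** Return to the class of Section 4. A bettor who must earn $\ell$ units of log-wealth can search $e^\ell$ encoders at little extra cost. Such a search may be too coarse to locate the level sets of $u$, yet it reveals their approximate directions.

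**Theorem 5.2.** Let $b\le1<a$. Put $R=\epsilon^{-1/b}$, $H=R^{d/a}$, $N=R^k$ and $\lambda=(a-1)(d-k)/d$, and define

$$K=\begin{cases}\min\big\{R^{d/2}\,\ell^{(1-\lambda)/2},\ H+\sqrt{NH}\big\},&\ell\le H,\\[2pt] \ell+\sqrt{N\ell},&\ell>H.\end{cases}$$

Then Algorithm 1 satisfies $\mathbb E[\gamma]\lesssim K/\epsilon^2$ on $\mathcal H_1(\epsilon)$, uniformly in $\alpha\le1/3$. If $a\ge\min\{2,d/k\}$, then $n^*(\epsilon,\alpha)\approx K/\epsilon^2$, uniformly in $\alpha\le1/3$.

For example, $d=3$, $k=2$, $a=2$ and $b=1$ give four phases.

| Range of $\ell$ | $\epsilon^2n^*$ | What the relevant expert learns |
|---|---|---|
| $1$ to $R^{3/4}$ | $R^{3/2}\ell^{1/3}$ | directions of the level sets |
| $R^{3/4}$ to $R^{3/2}$ | $R^{7/4}$ | the encoder |
| $R^{3/2}$ to $R^2$ | $R\sqrt\ell$ | the encoder and part of the head |
| above $R^2$ | $\ell$ | the whole contrast |

In the first phase the cost grows like $\ell^{1/3}$ instead of the classical $\ell^{1/2}$. In the second, polynomially more log-evidence costs at most a logarithmic factor in time.

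## 6 Discussion

In these models, a representation is worth learning for a test only under a stronger condition than for estimation. At a fixed level, it is optimal either to ignore the encoder or to learn it to the resolution of the head. At smaller levels, an intermediate strategy can beat both.

Several questions remain open. We have not determined the logarithmic factors, and we have no matching lower bound in Theorem 5.2 when $1<a<\min\{2,d/k\}$. The two extensions do not cover $b>1$, and Theorem 5.1 does not cover narrower hidden layers. Finally, Algorithm 1 searches exponentially many spaces. We do not know whether gradient training attains these rates.

## A Deferred Proofs

Inner products of functions are taken in $L_2([0,1]^d)$. For a real or complex random variable, $\|\cdot\|_p$ denotes its $L_p$ norm.

### A.1 Proof of Proposition 4.3

**Type-I error control.** Under $H_0$, the process (2) is a nonnegative martingale starting at one. Ville's inequality gives $\mathbb P(\gamma<\infty)\le\alpha$.

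**Stopping time.** We first analyze the experts on one space.

**Lemma A.1.** Let $V$ have weight $\pi$ and dimension at most $N$, and suppose $m=\int\phi\,(p_1-p_2)\ne0$. Put $c=6\kappa$, $L=\log(3/(\alpha\pi))$ and $n_0=c(L+\sqrt{NL})/|m|^2$. Then

$$\mathbb E[\gamma]\le24\,n_0\log(64c^2N/|m|^2).$$

*Proof.* The vector $\xi=\phi(X)-\phi(Y)$ has mean $m$ and satisfies $\mathbb E\,\xi\xi^\top\preceq cI$. In particular $|m|^2\le c$. Clipping at $1/4$ changes a number $x$ by at most $x^2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So the expected log-gain of an expert in state $\theta$ is at least

$$\theta\cdot m-3\int(\theta\cdot\phi)^2(p_1+p_2)\ \ge\ \theta\cdot m-c|\theta|^2. \tag{5}$$

Choose the largest powers of two with

$$\nu\le\frac1{n_0},\qquad\beta\le\frac{L}{4n_0|m|^2}=\frac1{4c(1+\sqrt{N/L})}.$$

Write $y_t=\theta_t\cdot m$. The update rule and convexity of the square give

$$\begin{aligned}
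\mathbb E_{t-1}y_t&=(1-\nu)y_{t-1}+\nu\beta|m|^2,\\
\mathbb E_{t-1}y_t^2&\le(1-\nu)y_{t-1}^2+\nu\beta^2|m|^4+\nu^2\beta^2c|m|^2\le y_{t-1}^2+2\nu\beta^2|m|^4,\\
\mathbb E_{t-1}|\theta_t|^2&\le(1-\nu)|\theta_{t-1}|^2+\nu\beta^2(|m|^2+\nu cN)\le(1-\nu)|\theta_{t-1}|^2+\nu\beta|m|^2/(4c).
\end{aligned}$$

Let $\tau=\min\{\gamma,t_0\}$ and $n=\mathbb E\tau$. By optional stopping,

$$\mathbb E\sum_{t\le\tau}y_{t-1}=\beta|m|^2n-\frac{\mathbb Ey_\tau}\nu,\qquad
\mathbb Ey_\tau\le\beta|m|^2\sqrt{2\nu n},\qquad
\mathbb E\sum_{t\le\tau}|\theta_{t-1}|^2\le\frac{\beta|m|^2n}{4c}.$$

Suppose $n\ge64n_0$, so that $\nu n\ge32$. By (5), the expert's expected log-gain up to time $\tau$ is at least

$$\beta|m|^2n\Big(\frac34-\sqrt{\frac2{\nu n}}\Big)\ge\frac{Ln}{16n_0}.$$

Since $W_\tau\le3/\alpha$, this log-gain is at most $L+\log(1/(\nu\beta))$. Moreover $1/(\nu\beta)\le64c^2NL/|m|^2$. Hence $n$ satisfies the stated bound, as it also does when $n<64n_0$. Let $t_0\to\infty$. ∎

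Now choose $g\in U_1+\cdots+U_J$ with $\|g-f\|_\infty\le\epsilon/2$. Since $p_1-p_2=2\mu f$,

$$\langle p_1-p_2,g\rangle\ge\|f\|_\mu^2,\qquad\|g\|_{L_2}\le2\sqrt\kappa\,\|f\|_\mu.$$

The projection of $p_1-p_2$ on $U_1+\cdots+U_J$ therefore has norm at least $\epsilon/(2\sqrt\kappa)$. This sum is the orthogonal sum of $J$ spaces $V$ from Algorithm 1, so one of them, say the $j$-th, has $|m|^2\ge\epsilon^2/(4\kappa J)$. Its dimension is at most $N_j$. By the ordering of the families, $\log(1/\pi)\le\log(2i^2J)+JH_j$. Lemma A.1 completes the proof. ∎

### A.2 The upper bounds

We use two classical facts about $C^\beta(B)$ on a cube in $\mathbb R^s$. First, it has a $\delta$-net of log-size $C\delta^{-s/\beta}$ in supremum norm (Kolmogorov and Tikhomirov, 1959). Second, polynomials of degree $D$ approximate its members within $CD^{-\beta}$. If $\beta>1$, they simultaneously approximate the gradient within $CD^{1-\beta}$ (Bagby et al., 2002).

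We give Algorithm 1 the applicable covers below, for $\eta=2^{-1},2^{-2},\ldots$. Each has accuracy $C\eta\log(1/\eta)$, so Proposition 4.3 applies with some $\eta\approx\epsilon$.

**(i) Fixed features.** The function $h\circ u$ has Hölder smoothness $\min\{a,b,ab\}$. One polynomial space of dimension $C\eta^{-2T_0}$ is therefore a cover, which gives the exponent $T_0$. In Theorem 5.1 the encoder is Lipschitz, and the same cover gives $d/(2b)$.

**(ii) Learned encoder, $b\le1$.** Let $\delta=\eta^{1/b}$ and take a $\delta$-net of the encoders. Its log-size is $\lesssim\delta^{-E}$. This holds for deep encoders too, because all layers are Lipschitz and each function and matrix can be discretized separately.

For $\hat u$ in the net, take the functions of $\hat u(x)$ that are constant on the cubes of a grid of side $\delta$. This space has dimension at most $C\delta^{-k}$. With $R=\epsilon^{-1/b}$, we obtain

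$$\epsilon^2\,\mathbb E[\gamma]\lesssim R^E+\ell+\sqrt{R^k(R^E+\ell)}. \tag{6}$$

For fixed $\alpha$ this gives the exponent $(E+\max\{E,k\})/(2b)$.

**(iii) Learned encoder, $b>1$.** Let $\delta_i=2^{-i}\eta^{1/b}$, and let $I$ be the first index with $\delta_I\le\eta$. Approximate $u$ within $\delta_i$ by $\hat u_i$, taken from a net of log-size $C\delta_i^{-E}$ inside a polynomial space of dimension $C\delta_i^{-E}$. Then

$$h(u)=h(\hat u_0)+\sum_{i<I}\big[h(\hat u_{i+1})-h(\hat u_i)\big]+O(\eta).$$

We cover each term within $C\eta$ by one family with $H\lesssim\eta^{-T_1}$ and $NH\lesssim\eta^{-2T_1}$. This gives the exponent $T_1$.

For the first term use polynomials in $\hat u_0$, for which $H\lesssim\eta^{-E/b}$ and $N\lesssim\eta^{-k/b}$. For the others, write $\delta_i=\eta^\theta$ with $\theta\in[1/b,1]$, and put $b'=\min\{b,2\}$.

- If $\theta E\le T_1$, enumerate $(\hat u_i,\hat u_{i+1})$ and use the functions $w(\hat u_{i+1})-w(\hat u_i)$ with $w$ a polynomial. It suffices that $\nabla w$ be within $\eta^{1-\theta}$ of $\nabla h$. Thus $H\lesssim\eta^{-\theta E}$ and $N\lesssim\eta^{-(1-\theta)k/(b-1)}$.
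- If $\theta E>T_1$, then $\theta>1/b'$, because $T_1\ge E/b'$. The term therefore equals $\nabla h(u)\cdot(\hat u_{i+1}-\hat u_i)+O(\eta)$. Enumerate $\nabla h\circ u$ within $\eta^{1-\theta}$, and let the increment range over its polynomial space. Thus $N\lesssim\eta^{-\theta E}$ and $H\lesssim\eta^{-(1-\theta)k/(b-1)}+\eta^{-(1-\theta)E/(b'-1)}$.

The affine function $\theta E+(1-\theta)k/(b-1)$ equals $(E+k)/b$ at $\theta=1/b$ and $E$ at $\theta=1$. The affine function $\theta E+(1-\theta)E/(b'-1)$ equals $2E/b'$ at $\theta=1/b'$ and $E$ at $\theta=1$. All these values are at most $2T_1$, which bounds $NH$. In the second case, the exponent of $H$ is then at most $2T_1-\theta E<T_1$.

**(iv) Partly learned encoder, $b\le1<a$.** Let $\delta=\eta^{1/b}$. For each power of two $M\in[1,\delta^{-d/a}]$, put $\theta=M^{-(a-1)/d}$. The encoders have a $\theta$-net in $C^1$ norm of log-size $CM$.

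For $\hat u$ in this net, cut the domain into cubes of side $\delta/\theta$. Subdivide each cube according to the grid cell of side $\delta$ that contains $\hat u(x)$. Since $\hat u$ is Lipschitz, the number of pieces is at most

$$C(\theta/\delta)^d\,\theta^{-k}=C\delta^{-d}M^{-\lambda}.$$

If $\hat u$ is the net point for $u$, then both $\hat u$ and $u-\hat u$ vary by at most $C\delta$ on each piece. The piecewise constant functions therefore form a cover.

For $\ell\le H$, take $M$ of order $\ell$. Since $\ell^{1+\lambda}\le H^{a}=R^d$, Proposition 4.3 gives $\epsilon^2\mathbb E[\gamma]\lesssim R^{d/2}\ell^{(1-\lambda)/2}$. Together with (6), this proves the upper bound of Theorem 5.2. ∎

### A.3 From moments to lower bounds

Write $\bar F=\int F$, and let $F'$ denote an independent copy of a random function $F$. Call $F$ *admissible* if, with probability at least $1/2$, the function $f=2\epsilon(F-\bar F)$ belongs to $\mathcal G$ and satisfies $\|f\|_\infty\le1$ and $\|f\|_{L_2}\ge\epsilon$.

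**Lemma A.2.** Suppose $F$ is admissible and $\|\langle F,F'\rangle\|_p\lesssim p/K$, uniformly over even $p\ge\ell$. Then $n^*(\epsilon,\alpha)\gtrsim K/\epsilon^2$.

*Proof.* For even $p$, the Cauchy–Schwarz inequality gives

$$\mathbb E(\bar F\bar F')^p=\langle\mathbb EF^{\otimes p},1\rangle^2\le\|\mathbb EF^{\otimes p}\|_{L_2}^2=\mathbb E\langle F,F'\rangle^p. \tag{7}$$

So centering at most doubles the $L_p$ norm of the inner product. Conditioning both copies on the admissibility event at most doubles it again. For the conditioned prior, there is thus an $A\lesssim1$ such that

$$\|\langle f,f'\rangle\|_p\le A\epsilon^2\max\{p,\ell\}/K\qquad\text{for all integers }p\ge1.$$

Let $X,Y$ be independent with densities $1+f$ and $1-f$. Take $n=\lfloor K/(40A\epsilon^2)\rfloor$, and let $\mathcal L$ be the likelihood ratio of $n$ pairs under this mixture against the uniform null. Then

$$\mathbb E_0\mathcal L^2=\mathbb E(1+\langle f,f'\rangle)^{2n}\le\sum_{p\ge0}\frac{\max\{p,\ell\}^p}{20^p\,p!}\le e^{\ell/20}+\sum_{p\ge1}(e/20)^p\le e^{\ell/2}.$$

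Under the mixture, a level-$\alpha$ test stops by time $n$ with probability at most $(\alpha\,\mathbb E_0\mathcal L^2)^{1/2}\le\alpha^{1/4}<4/5$. Hence $\mathbb E[\gamma]\ge(n+1)/5$ for some alternative. ∎

### A.4 An encoder that is random at every scale

Fix $a\ge1$ and $1\le s\le d$. Theorems 4.4 and 5.2 use only $s=d$. Put

$$R=\lfloor(\epsilon\log^2(1/\epsilon))^{-1/b}\rfloor,\qquad\Lambda=\log R,$$

and let $r$ be the smallest power of two with $r^a\ge\Lambda^4/R$. Define

$$H=r^{-s}\approx R^{s/a},\qquad N=R^k,\qquad\lambda=(a-1)(d-k)/s.$$

For $s=d$, these agree with the quantities in Theorem 5.2 up to logarithmic factors. Distances between points are measured in the maximum norm.

A *window* is a set $S$ of $s$ cyclically consecutive coordinates. There is one window if $s=d$, and there are $d$ otherwise. For each coordinate $i$, fix a window $S(i)\ni i$.

Let $\chi:\mathbb R^s\to[0,1]$ be smooth, equal to one on $[-3,3]^s$, and zero outside $[-4,4]^s$. For each window $S$, power of two $\rho\in[r,1]$ and grid point $c\in\rho\mathbb Z^S\cap[0,1]^S$, define the *atoms*

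$$\varphi_{S,\rho,c,0}(x)=\rho^a\chi\Big(\frac{x_S-c}\rho\Big),\qquad
\varphi_{S,\rho,c,i}(x)=\rho^{a-1}(x_i-c_i)\,\chi\Big(\frac{x_S-c}\rho\Big)\quad(i\in S).$$

With independent standard Gaussian coefficients $\zeta_\varphi$, set

$$v=\Lambda^{-3}\sum_\varphi\zeta_\varphi\varphi=\sum_Sv_S(x_S).$$

Call $v$ *good* if every $|\zeta_\varphi|\le\Lambda$. This has probability tending to one. Atoms have bounded $C^a$ norms, atoms of one scale overlap boundedly, and there are $O(\Lambda)$ scales. So if $v$ is good, every $v_S$ lies in $C^a(C/\Lambda)$.

Given points $x_1,\ldots,x_p\in[0,1]^d$, define

$$D_{j,S}=\min_{j'<j}|x_{j,S}-x_{j',S}|,\qquad D_{1,S}=1,\qquad\Delta_{j,S}=\min\{1,r/D_{j,S}\}.$$

For every $t\ge0$ and every position of the earlier points,

$$\int\Delta_{j,S}^{\,t}\,dx_j\le C\Lambda\,(p/H)^{\min\{1,t/s\}}. \tag{8}$$

For $t=s$, bound the integrand by a sum over the earlier points, each of which contributes at most $C\Lambda r^s$. The case $t>s$ follows by monotonicity, and the case $t<s$ by Jensen's inequality.

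The next lemma is the key estimate. It says that the phases at $p$ points are correlated only if each point is placed precisely, and more precisely the farther it lies from the earlier points.

**Lemma A.3.** Fix $x_1,\ldots,x_p$, real numbers $q_j$ with $|q_j|\ge R$, and $\iota\in\{0,1\}$. For displacements $|w_j|\le2r$, let

$$\Psi(w)=\mathbb E\exp\Big(\mathrm i\sum_jq_j\big[v(x_j+w_j)-\iota\,v(x_j)\big]\Big).$$

Then $0\le\Psi\le\prod_{j,i}\psi_{j,i}$, where each $\psi_{j,i}\in[0,1]$ depends only on $w_{j,i}$ and $w_{j+1},\ldots,w_p$, and

$$\int_{-2r}^{2r}\psi_{j,i}\,dw_{j,i}\le Cr\,\Delta_{j,S(i)}^{a-1}. \tag{9}$$

Call a point *isolated* if it is at distance at least $8r$ from all the others. If $s=d$ and $\iota=0$, the bound on $\Psi$ holds with a further factor $e^{-\Lambda^2/2}$ for each isolated point.

*Proof.* The sum inside the exponential is a linear form $\sum_\varphi A_\varphi\zeta_\varphi$. Hence $\Psi=\prod_\varphi e^{-A_\varphi^2/2}$, and we may keep any set of distinct atoms.

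Fix $(j,i)$, and write $S=S(i)$ and $D=D_{j,S}$. If $D<8r$, set $\psi_{j,i}=1$, which satisfies (9). Otherwise let $\rho$ be the largest power of two at most $D/8$, so that $\rho\ge r$. Let $c$ be a grid point at this scale nearest to $x_{j,S}$, and keep the atom $\varphi=\varphi_{S,\rho,c,i}$.

The cutoff of this atom equals one at $x_j$ and at $x_j+w_j$. It vanishes at $x_{j'}$ and $x_{j'}+w_{j'}$ for all $j'<j$. Consequently

$$A_\varphi=\Lambda^{-3}q_j\rho^{a-1}w_{j,i}+(\text{a function of }w_{j+1},\ldots,w_p).$$

Set $\psi_{j,i}=e^{-A_\varphi^2/2}$. Its integral in $w_{j,i}$ is at most $C\Lambda^3/(R\rho^{a-1})\le Cr(r/D)^{a-1}$, which is (9).

The atoms kept are distinct. Different coordinates $i$ give different atoms. If $j'<j$ gave the same atom, then $D_{j,S}\le\rho$, contrary to the choice of $\rho$.

For an isolated point, also keep $\varphi_{S,r,c,0}$ with $c$ nearest to it. Its cutoff equals one at that displaced point and vanishes at all the others. So $|A_\varphi|\ge\Lambda^{-3}Rr^a\ge\Lambda$. ∎

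### A.5 A head with one frequency

**Lemma A.4.** Let $F=\cos(Rv)$. Uniformly over even $p\ge2$,

$$\|\langle F,F'\rangle\|_p\lesssim p\,\max\{1/H,\ R^{-d/2}\}.$$

Moreover, $\|F-\bar F\|_{L_2}\ge1/2$ with probability tending to one.

*Proof.* Put $\Gamma(q)=\int e^{\mathrm iqv}$. It suffices to prove the moment bound for $\Gamma(q)$, for every $q\ge R$. Indeed, $\langle F,F'\rangle$ is the average of two variables distributed as $\operatorname{Re}\Gamma(\sqrt2R)$. Also $\bar F=\operatorname{Re}\Gamma(R)$ and $\|F\|_{L_2}^2=(1+\operatorname{Re}\Gamma(2R))/2$. Since $|\Gamma|\le1$, we may assume $\vartheta:=p/H\le1$.

*Reduction to one window.* Let half of the $q_j$ equal $q$ and half equal $-q$. Then

$$\mathbb E|\Gamma(q)|^p=\int\prod_SQ_S\,dx_1\cdots dx_p,\qquad Q_S=\mathbb E\exp\Big(\mathrm i\sum_jq_jv_S(x_{j,S})\Big)\in[0,1].$$

All the $Q_S$ have the same integral $Q$. If $s<d$, each coordinate belongs to exactly $s$ windows. Finner's (1992) inequality then states that $\int\prod_SQ_S\le\prod_S(\int Q_S^s)^{1/s}$. Thus, in all cases,

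$$\mathbb E|\Gamma(q)|^p\le Q^{d/s}. \tag{10}$$

*Bounding $Q$.* We now work in dimension $s$ with a single window. For $g\ge0$,

$$\int_{[0,1]^s}g\le r^{-s}\int_{[0,1]^s}\int_{|w|\le r}g(x+w)\,dw\,dx.$$

Hence $Q\le r^{-sp}\iint\Psi\,dw\,dx$, with $\iota=0$ in Lemma A.3.

Call $j$ *old* if $D_j<8r$. Let $n_{\rm old}$ and $n_{\rm iso}$ count the old and the isolated points. Under a uniformly random ordering, each non-isolated point is old with probability at least $1/2$. The integer $n_{\rm old}\in[0,p]$ therefore has mean at least $(p-n_{\rm iso})/2$, and it reaches this value with probability at least $1/(2p)$.

Reordering only permutes the signs of the $q_j$, and the bounds below hold for all signs. At the cost of a factor $2p$, we may therefore restrict the integral to $\{n_{\rm old}+n_{\rm iso}\ge p/2\}$.

Put $a'=\min\{a,2\}$. The indicator of this set is at most $\vartheta^{(2-a')(p/2-n_{\rm old}-n_{\rm iso})}$. Apply Lemma A.3 and integrate over $w_1,\ldots,w_p$, in that order. Each isolated point contributes an additional factor $\vartheta^{a'-2}e^{-\Lambda^2/2}\le He^{-\Lambda^2/2}\le1$. We obtain

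$$Q\le2p\,C^p\,\vartheta^{(2-a')p/2}\int\prod_j\Delta_j^{(a-1)s}\,\vartheta^{(a'-2)\mathbf 1\{j\text{ old}\}}\,dx.$$

Now integrate over $x_p,\ldots,x_1$, in that order. Each point is old on a set of volume at most $C\vartheta$. By this and (8), each integral is at most $C\Lambda\vartheta^{a'-1}$. Thus $Q\le(C\Lambda)^p\vartheta^{a'p/2}$, and (10) gives

$$\|\Gamma(q)\|_p\lesssim(p/H)^{a'd/(2s)}.$$

If the exponent is at least one, this is at most $p/H$. Otherwise $a'=a$, and it is at most $p\,r^{ad/2}\lesssim pR^{-d/2}$. ∎

### A.6 A random head

Condition $v$ to be good. Let $\xi_{S,c}$ be further independent standard Gaussians, indexed by the windows and the grid points at scale $r$. Write $[\xi]$ for $\xi$ clipped to $[-\Lambda,\Lambda]$, and define

$$\omega(x)=\Lambda\sum_{S,c}[\xi_{S,c}]\,\chi\Big(\frac{4(x_S-c)}r\Big),\qquad
u(x)=\Big(x_1+v(x)+\frac{\omega(x)}R,\ x_2,\ldots,x_k\Big).$$

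Then $|\omega|\le C\Lambda^2$, and each window's part of $\omega/R$ lies in $C^a(C/\Lambda^2)$. Define the unit vectors

$$\Phi(x)=N^{-1/2}\big(\cos m\cdot u(x),\ \sin m\cdot u(x)\big)_{m\in\{R+1,\ldots,2R\}^k}.$$

Let $F=\sigma\cdot\Phi$, where $\sigma$ is an independent standard Gaussian vector in $\mathbb R^{2N}$.

**Lemma A.5.** Suppose $s/a\le k$, so that $H\le N$. Uniformly over even $p\ge2$,

$$\|\langle F,F'\rangle\|_p\lesssim\mathbf 1\{\lambda\le1\}\,R^{-d/2}p^{(1+\lambda)/2}+\frac p{\sqrt{NH}}, \tag{11}$$

$$\|\langle F,F'\rangle\|_p\lesssim\sqrt{p/N}+p/N. \tag{12}$$

Moreover, $\|F-\bar F\|_{L_2}\ge1/2$ with probability tending to one.

*Proof.* We average over $\sigma$, then over $\omega$, and finally over $v$.

*Step 1: the head.* Let $U=(x_1+v,x_2,\ldots,x_k)$ and $\mathcal C(x,y)=\Phi(x)\cdot\Phi(y)$. The coordinates of $u(x)-u(y)$ lie in $[-\pi,\pi]$. Summing the geometric series and using $|\omega|\le C\Lambda^2$ gives

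$$|\mathcal C(x,y)|\lesssim\mathcal E_v(x,y):=\prod_{i\le k}\big(1+R|U_i(x)-U_i(y)|\big)^{-1}.$$

Since $v$ is good, $\partial_1U_1\ge1/2$. Integrating over $y_1$ first, we get

$$\int\mathcal E_v(x,y)\,dy_1\cdots dy_k\lesssim1/N\qquad\text{for all }x\text{ and }y_{k+1},\ldots,y_d. \tag{13}$$

By Schur's test, the operator with kernel $|\mathcal C|$ has norm $\lesssim1/N$. The matrix $G=\int\Phi\,\Phi'^\top dx$ therefore satisfies $\|G\|_{\rm op}\lesssim1/N$ and $\|G\|_{\rm HS}\lesssim N^{-1/2}$.

We have $\langle F,F'\rangle=\sigma^\top G\sigma'$. Given $G$, this Gaussian bilinear form has $L_p$ norm at most $C(\sqrt p\,\|G\|_{\rm HS}+p\|G\|_{\rm op})$. Hence

$$\|\langle F,F'\rangle\|_p\lesssim\sqrt p\,\big\|\,\|G\|_{\rm HS}\big\|_p+p/N, \tag{14}$$

which proves (12).

Given $u$, the variable $\|F\|_{L_2}^2$ has mean one and variance $2\iint\mathcal C^2\lesssim1/N$. Also $\mathbb E\bar F^2\to0$, by (7) and (12). This proves the last assertion of the lemma.

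*Step 2: the finest scale.* Fix $v$ and $v'$. A variation $\dot\xi$ of the coefficients produces a variation $\dot\omega$ with $\|\dot\omega\|_{L_2}^2\lesssim|\dot\xi|^2/H$. The derivative of $\Phi(x)$ with respect to $\omega(x)$ has norm at most two. Therefore

$$\|\dot G\|_{\rm HS}^2\le4\iint|\dot\omega(x)||\dot\omega(y)||\mathcal C'(x,y)|\,dx\,dy\lesssim\frac{|\dot\xi|^2}{NH}.$$

The same holds for $\xi'$. So $\|G\|_{\rm HS}$ is a Lipschitz function of $(\xi,\xi')$, with constant $\lesssim(NH)^{-1/2}$. Gaussian concentration gives

$$\big\|\,\|G\|_{\rm HS}\big\|_p\lesssim\|V\|_p^{1/2}+\sqrt{\frac p{NH}},\qquad V=\mathbb E\big[\|G\|_{\rm HS}^2\,\big|\,v,v'\big]=\iint\bar{\mathcal C}\,\bar{\mathcal C}'. \tag{15}$$

Here $\bar{\mathcal C}=\mathbb E_\omega\mathcal C$. By the symmetry of $\omega$,

$$\bar{\mathcal C}(x,y)=\frac1N\sum_mc_m(x,y)\cos m\cdot(U(x)-U(y)),\qquad c_m(x,y)=\mathbb E\,e^{\mathrm im_1(\omega(x)-\omega(y))/R}.$$

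If $|x-y|>2r$, some bump of $\omega$ equals one at $x$ and zero at $y$. Averaging over its coefficient gives $|c_m|\le5e^{-\Lambda^2/2}$. Thus $V\le|V_0|+5e^{-\Lambda^2/2}$, where $V_0$ is the integral in (15) restricted to $|x-y|\le2r$. The last term is $\lesssim1/(NH)$.

*Step 3: the remaining scales.* Fix a good $v'$. Since $V_0^p\ge0$, dropping the conditioning on $v$ costs at most a factor of two in $\mathbb EV_0^p$.

Expand the $p$-th power with $y_j=x_j+w_j$. Write each cosine in $\bar{\mathcal C}$ as an average of two exponentials, and use $|c_m|\le1$ and $|\bar{\mathcal C}'|\lesssim\mathcal E_{v'}$. This gives

$$\mathbb E_vV_0^p\le(C\Lambda^C)^p\max_{R\le|q_j|\le2R}\iint\Psi(w)\prod_j\mathcal E_{v'}(x_j,x_j+w_j)\,dw\,dx.$$

Here $\Psi$ is as in Lemma A.3 with $\iota=1$, and the integral is over $|w_j|\le2r$ with $x_j,x_j+w_j\in[0,1]^d$.

Keep only the factors $\psi_{j,i}$ with $i>k$, and integrate over $w_1,\ldots,w_p$ in that order. For each $j$, apply (13) to the first $k$ coordinates of $w_j$, and then (9) to the others. The result for that $j$ is

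$$\lesssim\frac{r^{d-k}}N\prod_{i>k}\Delta_{j,S(i)}^{a-1}\le\frac{r^{d-k}}N\sum_S\Delta_{j,S}^{\lambda s}.$$

Integrating over $x_p,\ldots,x_1$ with (8) yields

$$\|V_0\|_p\lesssim N^{-1}r^{d-k}(p/H)^{\min\{1,\lambda\}}.$$

If $\lambda\le1$, this equals $N^{-1}r^{a(d-k)}p^\lambda\lesssim R^{-d}p^\lambda$. If $\lambda>1$, it is at most $p/(NH)$. Substituting in (15) and (14), and using $H\le N$, proves (11). ∎

### A.7 Completion of the lower bounds

**Admissibility.** Take $s=d$. When $v$ is good, the encoders $(v,0,\ldots,0)$ of Lemma A.4 and $u$ of Lemma A.5 have coordinates in $C^a(B)$, after a smooth cutoff outside the unit cube.

Both heads are trigonometric polynomials of degree at most $2R$. With probability tending to one they are bounded by $\Lambda$. For the Gaussian head, this follows from a union bound over a polynomially fine grid. By Bernstein's inequality, the head of $2\epsilon(F-\bar F)$ then has $C^b$ norm at most $C\epsilon\Lambda R^b=o(1)$. So both functions $F$ are admissible.

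For deep encoders, choose a layer with $s_j/a_j=E$, and set $(s,a)=(s_j,a_j)$. The earlier layers copy the input. This layer outputs $x_1,\ldots,x_k$, together with each window's part of $v$ or of $v+\omega/R$. That takes at most $d+k$ coordinates. The later layers copy them, and $A_0$ forms the sum. Both functions $F$ are again admissible.

**Theorems 4.4 and 5.1.** Suppose $a\ge1$. Apply Lemma A.2, with Lemma A.4 if $E>k$ and with (11) if $E\le k$. This gives

$$\epsilon^2n^*\gtrsim R^{\min\{d,\ E+\max\{E,k\}\}/2}, \tag{16}$$

which completes the proof of Theorem 5.1.

For Theorem 4.4 we also need the classical prior, for any $a>0$. Let $\varphi$ be smooth and supported in $(0,1)^d$, with mean zero and $L_2$ norm one. Put $F=\sum_c\pm\varphi(Mx-c)$, with independent signs for $c\in\{0,\ldots,M-1\}^d$. Khintchine's inequality gives $\|\langle F,F'\rangle\|_p\le\sqrt{p/M^d}$.

Take $u_1=M^{-a}F$ and a head that is linear on the range of $u_1$. For $b\le1$, continue the head as a constant outside this range, and for $b>1$, cut it off smoothly. Then $F$ is admissible when $M$ is a small multiple of $\epsilon^{-1/(a\min\{b,1\})}$. Lemma A.2 gives

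$$\epsilon^2n^*\gtrsim\epsilon^{-d/(2a\min\{b,1\})}.$$

For $a\le1$ this exponent is $T_0$. For $a>1$ it is at least $E/2$, and together with (16) it gives (4). This completes the proof of Theorem 4.4.

**Theorem 5.2.** Lemma A.2 with the deterministic function $F=\varphi$ gives $\epsilon^2n^*\gtrsim\ell$.

Suppose first that $a\ge d/k$, so that $H\le N$. If $\ell\le H$, then (11) shows that $\|\langle F,F'\rangle\|_p\lesssim p/K$ for all even $p\ge\ell$. If $\ell>H$, then (12) gives $\epsilon^2n^*\gtrsim\min\{\sqrt{N\ell},N\}$. Combined with the bound $\ell$, this is $\gtrsim K$.

Suppose instead that $2\le a<d/k$, so that $N\lesssim H\le R^{d/2}$. Lemma A.4 gives $\epsilon^2n^*\gtrsim H$. Hence $\epsilon^2n^*\gtrsim H+\ell\gtrsim K$. ∎
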